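# Conditional Independence Testing Is Exponentially Harder with a Black-Box Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-powered test of Sen, Suresh, Shanmugam, Dimakis and Shakkottai reduces conditional independence (CI) testing to binary classification, in order to benefit from classifiers that work in high dimension. We determine how far any black-box reduction of this kind can go. Let $Z$ be standard Gaussian in $\mathbb R^d$, and let the Fisher information of $Y$ about $Z$ have expected trace at most $\beta$. Suppose that under the alternative, some member of a given class of classifiers separates the joint law from its CI counterpart by $\epsilon$. Put $k=\beta/\epsilon^2$.

We show that a test which reaches the class only through a learning algorithm needs $(ck/\log k)^{d/4}$ samples. This holds even if the test calls the learner adaptively on arbitrary data-sets and the class contains a Bayes optimal classifier. The exponent $d/4$ is sharp.

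The testing problem itself is much easier. A test that can evaluate the classifiers directly needs only $d^{O(k)}$ samples per unit of VC dimension, and this exponent is optimal up to a constant factor.

## 1 Introduction

Given i.i.d. samples from a density $f(x,y,z)$, CI testing asks whether $f$ equals
$$f^{CI}(x,y,z)=f(x|z)f(y|z)f(z).$$
Sen et al. [1] proposed a test, CCIT, with three steps:

$(i)$ Imitate samples from $f^{CI}$ by giving each observation the $Y$-coordinate of its nearest neighbor in $Z$.

$(ii)$ Give opposite labels to the real and the imitated samples.

$(iii)$ Train a classifier, and reject if it beats chance on held-out data.

They bound the error of step $(i)$ under a Fisher information assumption on $f(y|z)$. The bound becomes small only when the sample size is exponential in the dimension $d$ of $Z$. Their experiments, which use Gaussian $Z$, scale much better, and they attribute this to the classifier.

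This suggests looking for a better reduction with a better guarantee. One could replace nearest neighbors by a generative model, cancel their bias with signed weights, or train many classifiers adaptively. We show that none of these changes removes the exponential cost, in a setting where polynomially many samples suffice for testing.

### 1.1 Main Contributions

$(i)$ **(Lower bound for all black-box reductions)** A test that uses a learner as a black box needs $(ck/\log k)^{d/4}$ samples (Theorem 1). The hard distributions have scalar $X$ and $Y$ and satisfy the smoothness assumptions of [1]. Up to polynomial factors, the same bound holds for every replacement of the nearest-neighbor bootstrap (Corollary 1).

$(ii)$ **(Sharpness)** Some black-box test succeeds with $(Ck)^{d/4}$ samples, up to polynomial factors (Theorem 2).

$(iii)$ **(A test with polynomial sample size)** We give a perceptron-based test that evaluates the classifiers directly and uses $d^{O(k)}$ samples (Theorem 3). It assumes nothing about $f(x|z)$, and its guarantee does not depend on the dimensions of $X$ and $Y$. Every test needs $d^{\Omega(k)}$ samples when $k$ is fixed (Theorem 4).

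For a fixed small $\epsilon$ and bounded VC dimension, the sample sizes are as follows.

| Fisher information of $Y$ about $Z$ | Black-box tests | Direct evaluation |
|---|---|---|
| Bounded trace, as in the synthetic experiments of [1] | $e^{\Theta(d)}$ | $d^{\Theta(\beta/\epsilon^2)}$ |
| Bounded eigenvalues, as in Assumption 1 of [1] | $d^{(1/4+o(1))d}$ | $e^{O(d)}$ |

### 1.2 Related Work

Lopez-Paz and Oquab [2] use classifiers for two-sample and unconditional independence testing, where no imitation error arises. Successors of CCIT use generative models [3, 4], other nearest-neighbor schemes [5], or two classifiers [6]. The analysis in [6] tolerates a crude imitation of $f^{CI}$, but assumes access to Bayes optimal classifiers for two auxiliary problems. Theorem 1 shows that access to one for $f$ against $f^{CI}$ is not enough.

Shah and Peters [7] showed that CI testing is impossible without assumptions. Neykov, Balakrishnan and Wasserman [8] found minimax rates under smoothness in low dimension, and local permutation tests are analyzed in [9, 10]. The lower bounds in this literature apply either to all tests or to a particular calibration scheme. We know of no earlier separation between black-box reductions to classification and general CI tests.

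The closest work to Theorems 3 and 4 is that of Bizeul and Klartag [11]. They show that scalar Lipschitz regression in Gaussian space takes $d^{\Theta(1/\epsilon^2)}$ samples. Our class of conditional laws cannot be learned uniformly in total variation from any finite sample, because it imposes no regularity in $y$.

We borrow several techniques:

- The lower bound uses random Fourier features [12], and random encodings in the style of generic-group lower bounds [13].
- The perceptron step is a form of defensive forecasting [14, 15] and herding [16].
- Theorem 2 uses near-collisions in $Z$, as [17] uses exact collisions for discrete variables.
- Theorem 4 puts one random function into both regressions, as in [18].

## 2 Problem Setting and Algorithms

**Problem Setting:** We observe $n$ i.i.d. samples from $f$, where $X$ and $Y$ take values in Euclidean spaces and $Z\sim\mathcal N(0,I_d)$. A classifier is a measurable function $g(x,y,z)\in\{\pm1\}$. Its *advantage* is
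$$\Delta_f(g)=\tfrac12\left(\mathbb E_f\,g-\mathbb E_{f^{CI}}\,g\right).$$
In the ideal classification problem of [1], the risk of $g$ is $(1-\Delta_f(g))/2$. Thus $g$ is Bayes optimal when $\Delta_f(g)=d_{TV}(f,f^{CI})$. Given a class $\mathcal G$, we test
$$\mathcal H_0: f=f^{CI}\qquad\text{against}\qquad \mathcal H_1:\Delta_f(g)\ge\epsilon\ \text{ for some }g\in\mathcal G .$$
A test *succeeds* on a family of densities if both error probabilities are at most $1/3$ throughout the family.

**Note:** Throughout, $d\ge3$, $\beta\ge1$, $k=\beta/\epsilon^2$, and $\epsilon$ is below a sufficiently small universal constant. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Classes of classifiers are countable, $V\ge1$, and $\operatorname{sign}(0)=1$.

**Black-Box Tests:** We let the model grow with the training set, as boosted trees and neural networks usually do.

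**Definition 1.** A *learner for $\mathcal G$ of capacity $V$* maps each labeled data-set of size $m$ to an exact minimizer of the training error over a class $\mathcal G_m\supseteq\mathcal G$ of VC dimension at most $Vm^{3/4}$.

Such a learner is an agnostic PAC learner for $\mathcal G$ with polynomial sample complexity (Fact 2 in Appendix D).

**Definition 2.** A *black-box test* knows $d,\beta,\epsilon,V$, but has access to $\mathcal G$ only through a learner. It may submit arbitrary labeled data-sets and evaluate the returned classifiers at arbitrary points. Its number of *queries* $Q$ is the total number of points submitted or evaluated. It must succeed for every $\mathcal G$ and every learner for $\mathcal G$ of capacity $V$.

The test may be randomized, adaptive and computationally unbounded. In particular, it may train any auxiliary model that is specified in advance. CCIT has this form. So does its bias-corrected version, whether its $X$-free classifier is such an auxiliary model or is obtained by fixing $x$.

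**Test by Direct Evaluation:** Our algorithm estimates $\Delta_f(g)$ without sampling from $f^{CI}$. It freezes one observed value $y$, and trains a kernel perceptron to predict $g(X,y,Z)$ from $Z$ alone. The predictions may be very inaccurate. What matters is that their errors are nearly uncorrelated with the square of every low-degree polynomial.

Set
$$q=\lfloor16k\rfloor,\qquad D=\binom{d+q}{d},\qquad m=\lceil D^2(16/\epsilon)^3\rceil,\qquad \tau=D^{1/3}m^{-2/3}.$$

> **Algorithm 1.** Given a block of $m$ samples and a classifier $g$, return a number $W(g)$.
>
> 1. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\{(P(Z_1),\dots,P(Z_m)):\deg P\le q\}$. Call $t$ *good* if $\Pi_{tt}\le\tau$.
> 2. Draw $J$ uniformly from $\{1,\dots,m\}$ and set $y=Y_J$.
> 3. For $t=1,\dots,m$, compute
> $$h_t(y)=\operatorname{sign}\Big(\sum_{i<t,\ i\text{ good}}e_i(y)\,\Pi_{it}^2\Big),\qquad e_t(y)=g(X_t,y,Z_t)-h_t(y).$$
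> 4. Return $W(g)=e_J(y)/2$.

Let $\hat\Delta(g)$ be the average of $W(g)$ over disjoint blocks, with the same $J$ used for all $g$ within a block. The test rejects if $\sup_{g\in\mathcal G}\hat\Delta(g)\ge\epsilon/2$.

## 3 Theoretical Results

**Smoothness assumptions on $f(y|z)$:** Write $\psi_y(z)=\sqrt{f(y|z)}$.

**Assumption 1.** For almost every $y$, the function $\psi_y$ lies in the Gaussian Sobolev space $W^{1,2}$, and
$$4\int\mathbb E\|\nabla\psi_y(Z)\|^2\,dy\le\beta .$$

The left side is the expected trace of the Fisher information. In the synthetic experiments of [1], $Y$ is a function of two unit projections of $Z$, each with Gaussian noise of variance $1/4$. After centering $Z$, the assumption therefore holds with $\beta=8$ in every dimension.

**Assumption 2.** For all $z$ and $z'$,
$$\nabla^2_{z'}\,\mathrm{KL}\big(f(\cdot|z)\,\|\,f(\cdot|z')\big)\preceq(\beta/d)I_d .$$

This is Assumption 1 of [1], with constant $\beta/d$ and with no restriction on $\|z-z'\|$. The Gaussian density meets their conditions on $f(z)$.

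Let $\mathcal F$ be the family satisfying Assumption 1, and let $\mathcal F_0\subseteq\mathcal F$ be the family satisfying both assumptions.

**Limits of black-box tests:** Our main result is the following.

**Theorem 1.** *Let a black-box test use $n\le(ck/\log k)^{d/4}$ samples and at most $Q\ge1$ queries, and let $V\ge Cd\log^2(dknQ)$. Then there are $f_0,f_1\in\mathcal F_0$ with $X,Y\in[0,1)$, a classifier $g^*$, and a learner for $\{g^*\}$ of capacity $V$, such that:*

*$(i)$ $f_0=f_0^{CI}$;*

*$(ii)$ $\Delta_{f_1}(g^*)=d_{TV}(f_1,f_1^{CI})\ge\epsilon$;*

*$(iii)$ $\mathbb P_{f_1}(\text{reject})\le\mathbb P_{f_0}(\text{reject})+0.1$.*

The capacity depends only on the logarithm of $Q$. For example, $V=Cd^3\log^2k$ covers all tests with $Q\le k^d$.

The proof is in Appendix A. It constructs $g^*$ so that $g^*(X_i,Y_j)$ has conditional mean exactly zero for every pair of samples, including $i=j$, unless two distinct samples have close values of $Z$. No signed reweighting of the pairs then favors $g^*$, and the learner never has to return it.

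**Theorem 2.** *For every $V$, some black-box test succeeds on $\mathcal F$ with $n\le(Ck)^{d/4}V^4\epsilon^{-10}$ samples and $Q\le CV^4\epsilon^{-8}$ queries.*

For $V=Cd^3\log^2k$ and $Q\le k^d$, the black-box sample complexity is therefore $k^{(1/4+o(1))d}$ as $d,k\to\infty$.

The next statement concerns the architecture of CCIT itself and does not involve Definition 1. A *generator of margin $\alpha$* is a randomized map from $n_0$ samples to one labeled example. For $f\in\mathcal F_0$, the law of its output must have two properties:

- If $f=f^{CI}$, every classifier has risk at least $\frac12-\alpha$.
- Every $g$ with $\Delta_f(g)\ge\epsilon$ has risk at most $\frac12-2\alpha$.

**Corollary 1.** *Every generator of margin $\alpha>0$ satisfies*
$$n_0\ \ge\ \Big(\frac{c\,\alpha}{d\log k}\Big)^{16}\Big(\frac{ck}{\log k}\Big)^{d/4}.$$
*With $\alpha=\epsilon/16$, the same bound holds for any procedure that outputs one sample within total variation distance $\epsilon/8$ of $f^{CI}$ for all $f\in\mathcal F_0$.*

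Thus accepting a polynomially weaker signal in the classification problem does not help. Theorem 2 and Corollary 1 are proved in Appendix B.

**Guarantees under direct evaluation:** The next two results are proved in Appendix C.

**Theorem 3.** *Let $\mathcal G$ have VC dimension at most $V$, and let $f\in\mathcal F$. With $n\le CVD^2\epsilon^{-5}\log D$ samples, the estimator of Section 2 satisfies*
$$\sup_{g\in\mathcal G}|\hat\Delta(g)-\Delta_f(g)|<\epsilon/2$$
*with probability at least $2/3$. In particular, the test succeeds on $\mathcal F$.*

**Theorem 4.** *Let $\mathcal G=\{\operatorname{sign}(xy)\}$ and $\ell=\lfloor k/700\rfloor$. Every test that succeeds on $\mathcal F$ needs*
$$n\ge\frac17\binom{d+2\ell-1}{2\ell}^{1/4}.$$

For bounded $V$, the worst-case sample complexity under direct evaluation thus satisfies $\log n\asymp\log\binom{d+\lceil k\rceil}{d}$, with universal constants. The first row of the table in Section 1.1 takes $\beta$ fixed. The second takes $\beta$ proportional to $d$ and uses $D\le(e(1+q/d))^d$.

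## 4 Conclusion

In Gaussian space, reducing CI testing to black-box classification costs exponentially many samples, although polynomially many suffice for the test itself. Among black-box reductions, matching nearby values of $Z$ already has the optimal exponent.

These are worst-case results, and they do not say that CCIT fails on its benchmarks. Our test has a large exponent, and we do not claim that its supremum over $\mathcal G$ can be computed efficiently. We also leave open the power of adaptive calls to an exact minimizer over a class that does not grow with $m$. For a one-element class, such an oracle reveals the classifier.

## Appendix A: Lower Bound for Black-Box Tests

Map $\mathbb R^d$ into the unit sphere of $\mathbb R^{d+1}$, and measure distances there:
$$\Phi(z)=\frac{(z,\sqrt d)}{\sqrt{\|z\|^2+d}},\qquad s(z,z')=\tfrac12\|\Phi(z)-\Phi(z')\|^2=1-\langle\Phi(z),\Phi(z')\rangle .$$
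For a unit vector $e\in\mathbb R^d\times\{0\}$ and $t=\langle\Phi,e\rangle$, direct differentiation gives
$$\partial_e^2\Phi=-\frac{2t(e-t\Phi)+(1-t^2)\Phi}{\|z\|^2+d},\qquad\text{so}\qquad\|\partial_e^2\Phi\|\le\frac2d.\tag{1}$$

**Lemma 1.** *For every $z$ and every $\delta>0$, $\ \mathbb P(s(z,Z)<\delta)\le2(14\delta)^{d/2}$.*

*Proof.* Put $w=Z/\sqrt d$. In these coordinates, the surface element of the sphere is $(1+\|w\|^2)^{-(d+1)/2}dw$. With $t=\|w\|^2$, the density of $\Phi(Z)$ with respect to surface measure is therefore
$$\Big(\frac d{2\pi}\Big)^{d/2}\big[(1+t)e^{-t}\big]^{(d-1)/2}(1+t)e^{-t/2}\le2\Big(\frac d{2\pi}\Big)^{d/2}.$$
The cap in question has geodesic radius at most $\frac\pi2\sqrt{2\delta}$. Its area is at most the volume of a Euclidean $d$-ball of that radius, which is at most $(2\pi e/d)^{d/2}(\pi^2\delta/2)^{d/2}$. Multiply the two bounds and use $e\pi^2/2<14$. ∎

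### A.1 A smooth channel whose effect vanishes at a distance

For $\omega$ with coordinates $v\in\mathbb R^{d+1}$, $b\in[0,2\pi)$ and $u\in[-1,1]$, define the *pattern*
$$\xi_\omega(z')=\operatorname{sign}\big(\cos(\langle v,\Phi(z')\rangle+b)-u\big).$$

**Lemma 2.** *There are mutually absolutely continuous, nonatomic laws $(P_z)_{z\in\mathbb R^d}$ for $\omega$, with densities smooth in $z$, and a number $\delta\le C\log k/k$, such that:*

*(a) $\mathbb E_{P_z}\xi_\omega(z')=-\kappa(s(z,z'))$, where $\kappa$ is continuous, $0\le\kappa\le\kappa(0)=3\epsilon$, and $\kappa=0$ on $[\delta,\infty)$.*

*(b) Both $\nabla_{z'}^2\mathrm{KL}(P_z\|P_{z'})$ and the Fisher information are everywhere at most $(\beta/d)I_d$.*

*(c) $\mathbb E_{P_z}\|v\|^2\le Cdk$.*

*Proof.* We mix two branches. The first produces the function $-3\epsilon e^{-\lambda s}$. The second cancels its tail exactly. Although the second branch is very informative about $z$, it is rare enough to cost little Fisher information.

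Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Then $e^{-t}\chi(t)$ is a real Schwartz function. By Fourier inversion,
$$e^{-t}\chi(t)=A\,\mathbb E\cos(\Theta t+\Psi)\qquad\text{for all }t.\tag{2}$$
Here $A$ is a universal constant, $\Theta$ has density proportional to the modulus of the Fourier transform, and $\Psi$ is the phase of the transform at $\Theta$. In particular, $\mathbb E\Theta^2<\infty$. Set
$$\lambda=\frac k{200},\qquad\delta=\frac{2\log\lambda}\lambda,\qquad p=\frac{3\sqrt e\,A\epsilon}{\lambda^2},\qquad a=\frac{6\epsilon}{1-p}\le7\epsilon .$$

Under $P_z$, the variable $u$ is uniform on $[-1,1]$ and independent of everything else. The pair $(v,b)$ is drawn as follows.

- With probability $1-p$, draw $v\sim\mathcal N(0,\lambda I)$. Then draw $b$ with density $\frac1{2\pi}\big(1-a\cos(\langle v,\Phi(z)\rangle+b)\big)$.
- With probability $p$, draw $(\Theta,\Psi)$ and then $v\sim\mathcal N(-\lambda\Theta\,\Phi(z),I)$. Put $b=\Psi+\lambda\Theta(1-\delta)\bmod2\pi$.

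The outcome $\omega$ also records the branch and, in the second branch, the pair $(\Theta,\Psi)$.

(a) Write $s=s(z,z')$. Averaging over $u$ turns $\xi_\omega(z')$ into $\cos(\langle v,\Phi(z')\rangle+b)$. The first branch contributes
$$-(1-p)\frac a2\,\mathbb E\cos\langle v,\Phi(z')-\Phi(z)\rangle=-3\epsilon e^{-\lambda s}.$$
In the second branch, given $(\Theta,\Psi)$, the argument of the cosine is $\mathcal N(\Theta\lambda(s-\delta)+\Psi,\,1)$ modulo $2\pi$. By (2) and $e^{\lambda\delta}=\lambda^2$, this branch contributes
$$pe^{-1/2}\,\mathbb E\cos\big(\Theta\lambda(s-\delta)+\Psi\big)=3\epsilon e^{-\lambda s}\chi(\lambda(s-\delta)).$$
Hence $\kappa(s)=3\epsilon e^{-\lambda s}\big(1-\chi(\lambda(s-\delta))\big)$. This has the stated properties because $\lambda\delta\ge1$.

(b) The divergence between the density $\frac1{2\pi}(1-a\cos b)$ and its shift by $t$ is $j(1-\cos t)$, where
$$j=-\frac a{2\pi}\int_0^{2\pi}\cos b\,\log(1-a\cos b)\,db=1-\sqrt{1-a^2}\le a^2 .$$
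Averaging over $v$ and adding the second branch gives $\mathrm{KL}(P_z\|P_{z'})=F(s(z,z'))$, where
$$F(s)=(1-p)\,j\,(1-e^{-\lambda s})+p\lambda^2\,\mathbb E[\Theta^2]\,s .$$
The function $F$ is concave, and $0\le F'\le49\beta/200+C\epsilon\le\beta/2$. Differentiating in $z'$ and using (1),
$$\partial_e^2F(s)=F''(s)(\partial_es)^2+F'(s)\,\partial_e^2s\le\beta/d .$$
In both branches we may differentiate under the integral, so the Fisher information is this Hessian at $z'=z$.

(c) We have $\mathbb E\|v\|^2\le(\lambda+1)(d+1)+p\lambda^2\mathbb E\Theta^2\le Cdk$. ∎

### A.2 The distributions and the classifier

The sphere is totally bounded. Hence there are a finite set $\mathcal Z\subset\mathbb R^d$ and a measurable rounding map $z\mapsto\bar z\in\mathcal Z$ with
$$\kappa_z:=\kappa(s(z,\bar z))\ge5\epsilon/2\qquad\text{for all }z.$$
From now on, we regard patterns as elements of $\{\pm1\}^{\mathcal Z}$. Let $\Gamma$ be a Borel isomorphism, modulo null sets, that carries $P_0$ to the uniform law on $[0,1)$. The null sets are the same for all $P_z$.

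Take an integer $N\ge5$, and divide $[0,1)$ into $N'$ equal *cells*. Both numbers will be chosen large. A *secret* consists of

- an injection $\iota_X$ from $\mathcal Z\times[N]$ into the cells;
- an injection $\iota_Y$ from $\{\pm1\}^{\mathcal Z}\times[N]$ into the cells;
- numbers $U_1,\dots,U_N\in[0,1)$.

Call $x$ *valid* if its cell is in the range of $\iota_X$, and define valid $y$ similarly. If $x\in\iota_X(\zeta,t')$, call $\zeta$ the *location* of $x$.

**The alternative $f_1$.** A sample is generated as follows.

1. Draw $Z$, then $\omega\sim P_Z$, and put $\xi=\xi_\omega$.
2. If $\xi(\bar Z)=-1$, set $B=1$ with probability $\rho_Z=\kappa_Z/(1+\kappa_Z)$. In all other cases set $B=0$.
3. Draw independent uniform *tags* $T,T''\in[N]$. Put $T'=T$ if $B=1$, and $T'=T''$ otherwise.
4. Let $X$ be uniform in the cell $\iota_X(\bar Z,T')$.
5. Let $Y$ be the point of the cell $\iota_Y(\xi,T)$ with relative position $\Gamma(\omega)+U_T\bmod1$.

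**The null $f_0$.** Draw $Z$, let $\xi$ be the constant pattern $+1$ or $-1$ according to a fair coin, and set $B=0$. Perform steps 3 and 4, and let $Y$ be uniform in $\iota_Y(\xi,T)$.

**The classifier.** The classifier $g^*$ ignores $z$, and equals $-1$ if $x$ or $y$ is invalid. For $x\in\iota_X(\zeta,t')$ and $y\in\iota_Y(\xi,t)$, put
$$g^*(x,y)=\begin{cases}+1,&t=t',\\ \xi(\zeta),&t\ne t'.\end{cases}$$

**Lemma 3.** *For every secret, $f_0,f_1\in\mathcal F_0$, and parts $(i)$ and $(ii)$ of Theorem 1 hold.*

*Proof.* Under $f_0$, $Y$ is independent of $(X,Z)$, which proves the claims about $f_0$.

Under $f_1$, the triple has a Lebesgue density. Moreover, $Y$ is an invertible function of $(T,\omega)$, and this function does not depend on $Z$. So Lemma 2(b) gives $f_1\in\mathcal F_0$.

Given $Z$, the tag $T'$ is uniform. Thus $f_1^{CI}$ is obtained by always taking $T'=T''$, and
$$\frac{f_1}{f_1^{CI}}=1+\rho_z\,\mathbf 1\{\xi(\bar z)=-1\}\,\big(N\,\mathbf 1\{t=t'\}-1\big).$$
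This ratio is at least $1$ where $g^*=1$, and at most $1$ where $g^*=-1$. Hence $g^*$ is Bayes optimal. Since $\mathbb P(\xi(\bar Z)=-1\mid Z)=(1+\kappa_Z)/2$,
$$d_{TV}(f_1,f_1^{CI})=(1-1/N)\,\mathbb E\kappa_Z/2\ge\epsilon .\qquad∎$$

### A.3 The learner

By Lemma 2(c), we can choose $R=C\sqrt{ndk}$ with $P_z(\|v\|>R)\le1/(100n)$ for all $z$. Let $\mathcal P$ be the set of patterns with $\|v\|\le R$. It contains both constant patterns. For data-sets of size $m$, put
$$r=\big\lceil(m^2\log(100Q))^{1/3}\big\rceil .$$

A *rectangle* is the product of an $x$-cell and a $y$-cell. A *decoy* is specified by a default sign, a list of at most $r$ $y$-cells with patterns from $\mathcal P$, and a list of at most $2r$ rectangles with signs. Its value at $(x,y)$ is given by the first rule that applies:

1. If $x$ or $y$ is invalid, it is $-1$.
2. If $(x,y)$ lies in a listed rectangle, it is the sign of that rectangle.
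3. If $y$ lies in a listed cell, it is the pattern of that cell evaluated at the location of $x$.
4. Otherwise it is the default sign.

Let $\mathcal G_m$ consist of the decoys and $g^*$. The learner finds the first decoy of least training error, in a fixed order on the finitely many specifications. It returns this decoy unless $g^*$ is strictly better, in which case it returns $g^*$.

Selecting and evaluating the decoy uses only the validity and the locations of the queried points. It does not use their tags or their true patterns.

**Lemma 4.** *This is a learner for $\{g^*\}$ of capacity $Cd\log^2(dknQ)$.*

*Proof.* It is an exact minimizer over $\mathcal G_m$, so we need only bound the VC dimension. For $\|v\|\le R$, we have $\xi_\omega(\zeta)=1$ exactly when
$$|\langle v,\Phi(\zeta)\rangle+b-2\pi l|\le\arccos u$$
for some integer $|l|\le R+2$. On $M$ locations, the pattern is thus determined by the signs of $O(MR)$ affine functions of $(v,b,\arccos u)\in\mathbb R^{d+3}$. Counting the faces of this hyperplane arrangement gives at most $(CMR)^{d+3}$ patterns.

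The number of labelings of $M$ points by $\mathcal G_m$ is therefore at most
$$1+2\big[(M+1)(CMR)^{d+3}\big]^r(2M+1)^{2r}\le(CMR)^{(d+6)r}.$$
Comparing with $2^M$ bounds the VC dimension by $Cdr\log(drR)$. This is at most $Cd\log^2(dknQ)\,m^{3/4}$, since $m^{2/3}\log m\le Cm^{3/4}$. ∎

### A.4 Proof of Theorem 1

It remains to prove $(iii)$. Draw the secret uniformly at random, and fix $f\in\{f_0,f_1\}$. We compare three runs of the test.

**The real run** uses samples from $f$ and the learner above.

**The ideal run** draws $(Z_j,\xi_j,B_j)$, $j\le n$, as under $f$. Independently, it places $X_1,\dots,X_n$ uniformly in $n$ distinct random cells, and does the same for $Y_1,\dots,Y_n$. Only these cells are valid, and the cell of $X_i$ has location $\bar Z_i$. On the rectangle containing $(X_i,Y_j)$, the classifier $g^*$ is defined to be
$$G_{ij}=\begin{cases}+1,&i=j\text{ and }B_j=1,\\ \xi_j(\bar Z_i),&\text{otherwise.}\end{cases}$$

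**The blind run** is the ideal run, except that the learner always returns its decoy.

The blind run is a function of the samples and the coins of the test. Their joint law in the ideal run is the same for $f_0$ and $f_1$. So the blind run rejects with the same probability in both cases.

*Step 1: the real and ideal runs.* The $2n$ tags $T_j,T_j''$ are distinct except with probability at most $2n^2/N$. This event is independent of the other latent variables.

Condition on distinct tags. The arguments of $\iota_X$ are then distinct, and so are those of $\iota_Y$. The shifts $U_{T_j}$ are independent and uniform. Hence the samples and $(\xi_j,B_j)_{j\le n}$ have exactly their ideal joint law, and $g^*$ agrees with $G$ on the sampled rectangles.

Given these variables, the remaining valid cells are placed uniformly among the unused cells. The ideal run does not depend on this placement. It therefore queries one of these cells with probability at most $2Q\,2^{|\mathcal Z|}N/(N'-n)$. If it queries none, the two runs coincide.

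Choosing $N$ and then $N'$ large, we can couple the runs to differ with probability at most $0.01$.

*Step 2: all entries of $G$ are centered.* By Lemma 1, the event
$$s(\bar Z_i,Z_j)\ge\delta\quad\text{for all }i\ne j\tag{3}$$
fails with probability at most $2n^2(14\delta)^{d/2}$. This is at most $0.01$ if the constant $c$ in the theorem is small enough.

Condition on the samples and the coins, and assume (3). All data-sets of the blind run are now fixed, and the columns $G_{\cdot j}$ are independent. Under $f_0$, every entry has mean zero. Under $f_1$, the off-diagonal entries have mean zero by Lemma 2(a). So do the diagonal entries, since
$$\mathbb P(G_{jj}=-1\mid Z_j)=\frac{1+\kappa_{Z_j}}2\,(1-\rho_{Z_j})=\frac12 .$$

*Step 3: a decoy always does as well as $g^*$.* Fix a data-set of size $m$ in the blind run. Define the *score* of a classifier as the sum of label times prediction. Examples with an invalid coordinate contribute equally to all scores, so we ignore them.

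Let $m_j$ be the number of remaining examples in the cell of $Y_j$, and let $S_j$ be the score of $g^*$ on them. Call $j$ *heavy* if $m_j>m/r$, and *light* otherwise. There are at most $r$ heavy indices.

By Step 2, the $S_j$ are independent and centered. Also $|S_j|\le m_j$ and $\sum_{\text{light}}m_j^2\le m^2/r$. Hoeffding's inequality gives
$$\mathbb P\Big(\sum_{j\text{ light}}S_j>2r\Big)\le e^{-2r^3/m^2}\le\frac1{100Q}.$$
Take a union bound over the at most $Q$ data-sets. Add the failure probability of (3), and the probability, at most $0.01$, that some $\xi_j\notin\mathcal P$. With probability at least $0.97$, all $\xi_j$ lie in $\mathcal P$ and every light sum is at most $2r$.

On this event, build a decoy as follows. For each heavy $j$, list the cell of $Y_j$ with pattern $\xi_j$, and list the rectangle of $(X_j,Y_j)$ with sign $G_{jj}$. Choose the default sign so that the total score on the light cells is nonnegative. This decoy agrees with $g^*$ on the heavy cells, so it trails $g^*$ by at most $2r$.

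While the decoy still trails, there is a rectangle on which $g^*$ scores more. Both classifiers are constant on rectangles, so copying the sign of $g^*$ there gains at least $2$. After at most $r$ such additions, the decoy is at least as good as $g^*$ and lists at most $2r$ rectangles.

Thus $g^*$ is never strictly better than the best decoy, and the ideal run coincides with the blind run.

*Conclusion.* Under either hypothesis, the real and blind rejection probabilities differ by at most $0.04$. Averaged over the secret,
$$\mathbb P_{f_1}(\text{reject})-\mathbb P_{f_0}(\text{reject})\le0.08 .$$
Some secret therefore satisfies $(iii)$. Lemmas 3 and 4 give the remaining claims. ∎

## Appendix B: Guarantees on Generated Samples

**Lemma 5.** *A generator of margin $\alpha$ yields a successful black-box test with $n=2mn_0$ and $Q=2m$, where $m=\lceil(CV/\alpha^2)^4\rceil$. The same holds with $\mathcal F$ in place of $\mathcal F_0$.*

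*Proof.* Generate $2m$ independent examples. Train on half and evaluate on the rest. By Fact 2 and Hoeffding's inequality, with probability at least $2/3$ both the excess risk over $\mathcal G$ and the deviation of the test error are at most $\alpha/4$. The test error is then at least $\frac12-\frac54\alpha$ under $\mathcal H_0$, and at most $\frac12-\frac32\alpha$ under $\mathcal H_1$. Place the threshold between these values. ∎

A sampler with error $\epsilon/8$ gives a generator of margin $\epsilon/16$. Output a real sample labeled $+1$ or an imitated sample labeled $-1$, with equal probability. The risk of every $g$ is then within $\epsilon/16$ of $(1-\Delta_f(g))/2$.

*Proof of Corollary 1.* We may assume $n_0\le k^d$. Take $V=Cd^3\log^2(k/\alpha)$ with $C$ large. The test of Lemma 5 then satisfies the condition on $V$ in Theorem 1. Since it succeeds, $2mn_0>(ck/\log k)^{d/4}$. Finally, $2m\le(Cd\,\alpha^{-1}\log k)^{16}$. ∎

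*Proof of Theorem 2.* By Lemma 5, it suffices to build a sampler with error $\epsilon/8$ from $(Ck)^{d/4}\epsilon^{-2}$ samples.

Let $\theta=1/(8\sqrt k)$, and let $(Z,Z')$ be standard Gaussian vectors with correlation $\cos\theta$. By Cauchy–Schwarz and Fact 1,
$$\mathbb E\,d_{TV}\big(f(\cdot|Z),f(\cdot|Z')\big)\le\Big(\int\mathbb E\big(\psi_y(Z)-\psi_y(Z')\big)^2dy\Big)^{1/2}\le\frac{\theta\sqrt\beta}2=\frac\epsilon{16}.\tag{4}$$

Let $K$ be the density of $(Z,Z')$ relative to two independent standard Gaussians. It has Gaussian mean $1$ in each variable, and $K(z,z')\le(\sin\theta)^{-d}e^{\|z'\|^2/2}$. Put
$$\eta=\epsilon/64,\qquad S=\{z':e^{\|z'\|^2/4}\le2^{d/2}/\eta\},\qquad M=(2/\sin\theta)^d\eta^{-2}.$$
Markov's inequality gives $\mathbb P(Z'\notin S)\le\eta$. Also $K\le M$ whenever $z'\in S$.

Take two batches of $n_1=\lfloor\sqrt{\eta M}\rfloor$ samples. Independently mark each cross pair $(i,j)$ with probability $K(Z_i,Z'_j)\mathbf 1\{Z_j'\in S\}/M$. If exactly one pair is marked, output $(X_i,Y'_j,Z_i)$.

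Given $(Z_i,Z_j')$, each other pair is marked with probability at most $1/M$. On the event of exactly one mark, the marked pair therefore has sub-probability density $(n_1^2/M)Kw$, for a function $w$ with $(1-\eta)\mathbf 1_S\le w\le1$. This event has probability at least $c\epsilon$. Conditional on it, the law of the pair is within $2\eta$ of that of $(Z,Z')$.

Repeat with fresh batches up to $C\epsilon^{-1}\log(1/\epsilon)$ times, so that all attempts fail with probability at most $\epsilon/32$. In that case output an arbitrary point. The marks depend on the data only through the $Z$-coordinates. By (4), the total error is at most $\epsilon/16+2\eta+\epsilon/32=\epsilon/8$. The number of samples used is at most $(Ck)^{d/4}\epsilon^{-2}$. ∎

## Appendix C: Error Bounds under Direct Evaluation

**Lemma 6.** *For every $f\in\mathcal F$ and every classifier $g$,*
$$|\mathbb EW(g)-\Delta_f(g)|\le\sqrt{\frac\beta{q+1}}+2\Big(\frac{D^2}m\Big)^{1/3}\le\frac{3\epsilon}8 .$$

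*Proof.* Step 3 of Algorithm 1 defines $h_t(y)$ and $e_t(y)$ for every $y$. The function $h_t(\cdot)$ depends only on $Z_1,\dots,Z_m$ and $X_1,\dots,X_{t-1}$. Given these variables, $Y_t$ has density $f(\cdot|Z_t)$. Hence
$$\mathbb Eh_t(Y_t)=\mathbb E\int h_t(y)f(y|Z_t)\,dy .$$
Also $\mathbb E_{f^{CI}}\,g=\mathbb E\int g(X_t,y,Z_t)f(y|Z_t)\,dy$. Subtracting and averaging over $t$ gives
$$\mathbb EW(g)-\Delta_f(g)=\frac1{2m}\,\mathbb E\int\sum_{t=1}^me_t(y)\,\psi_y(Z_t)^2\,dy.\tag{5}$$

Let $a_y=(\psi_y(Z_t))_{t\le m}$ and $\tilde a_y=\Pi a_y$. Note that $\int\|a_y\|^2dy=m$ and $|e_t|\le2$. We split (5) into three parts.

*Indices that are not good.* Since $\operatorname{tr}\Pi\le D$, there are at most $D/\tau$ of them. They contribute at most $D/(\tau m)$ in absolute value.

*Replacing $a_y$ by $\tilde a_y$.* The projection $\tilde a_y$ is at least as close to $a_y$ as the vector of values of any fixed polynomial of degree at most $q$. Fact 1 therefore gives
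$$\mathbb E\int\|a_y-\tilde a_y\|^2dy\le\frac{m\beta}{4(q+1)} .$$
Moreover,
$$\Big|\sum_{t\text{ good}}e_t(y)\,(a_{y,t}^2-\tilde a_{y,t}^2)\Big|\le4\|a_y-\tilde a_y\|\,\|a_y\| .$$
By Cauchy–Schwarz, the replacement changes (5) by at most $\sqrt{\beta/(q+1)}$.

*The polynomial part.* Fix $y$. Let $w_t$ be column $t$ of $\Pi$, and put
$$H_t=\sum_{i\le t,\ i\text{ good}}e_i\,w_iw_i^{\top}.$$
Since $\langle w_i,w_t\rangle=\Pi_{it}$, we have $h_t=\operatorname{sign}(w_t^\top H_{t-1}w_t)$. Since $e_t\in\{0,-2h_t\}$, it follows that $e_t\,w_t^\top H_{t-1}w_t\le0$. So for good $t$,
$$\|H_t\|_F^2\le\|H_{t-1}\|_F^2+4\Pi_{tt}^2 .$$
Summing gives $\|H_m\|_F^2\le4\tau D$. As $\tilde a_{y,t}=\langle w_t,a_y\rangle$,
$$\Big|\sum_{t\text{ good}}e_t\,\tilde a_{y,t}^2\Big|=|a_y^\top H_ma_y|\le2\sqrt{\tau D}\,\|a_y\|^2 .$$
This part contributes at most $\sqrt{\tau D}$.

By the choice of $\tau$, both $D/(\tau m)$ and $\sqrt{\tau D}$ equal $(D^2/m)^{1/3}$. The choices of $q$ and $m$ give the last inequality of the lemma. ∎

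*Proof of Theorem 3.* Use $L$ blocks. In each block, $W(g)\in[-1,1]$ depends on $g$ only through its values at the $m$ points $(X_t,Y_J,Z_t)$. By Sauer's lemma, the vector of block outputs takes at most $(eLm/V)^V$ values as $g$ ranges over $\mathcal G$. The blocks are i.i.d., so symmetrization and the finite-class maximal inequality [19] give
$$\mathbb E\sup_{g\in\mathcal G}|\hat\Delta(g)-\mathbb EW(g)|\le C\sqrt{\frac{V\log(eLm/V)}L}.$$
Since $m\ge\epsilon^{-3}$, the right side is at most $\epsilon/30$ for $L=\lceil CV\epsilon^{-2}\log m\rceil$. By Markov's inequality and Lemma 6, the uniform error is at most $\epsilon/10+3\epsilon/8<\epsilon/2$ with probability at least $2/3$. Finally, $D\ge\epsilon^{-2}$, so $Lm\le CVD^2\epsilon^{-5}\log D$. ∎

*Proof of Theorem 4.* We use $X,Y\in\{\pm1\}$. Multiplying them by independent uniform variables on $(0,1)$ gives densities and changes nothing below.

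Write $\hat z=z/\|z\|$. Let $G(z)=\langle A,\hat z^{\otimes\ell}\rangle$, where the tensor $A$ has i.i.d. standard normal entries. Then $G$ is a centered Gaussian process with covariance $\langle\hat z,\hat z'\rangle^\ell$. Put
$$\sigma=\mathbb E\sin^2G(z)=\frac{1-e^{-2}}2,\qquad a=\frac{2\epsilon}\sigma\le5\epsilon .$$

*The null.* Given $A$ and $Z$, let $X$ and $Y$ be independent, with means $\sin G(Z)$ and $a\sin G(Z)$. The trace of the Fisher information is at most $\frac43a^2\|\nabla G\|^2$. Since $d\ge3$, the function $G$ lies in $W^{1,2}$, and
$$\mathbb E\|\nabla G(Z)\|^2=\ell(d-1)\,\mathbb E\|Z\|^{-2}=\ell\,\frac{d-1}{d-2}\le2\ell .$$
The quantity in Assumption 1 thus has mean at most $67\ell\epsilon^2\le\beta/10$. So this null lies in $\mathcal F$ with probability at least $0.9$.

*The alternative.* Let $(X,Y)$ be independent of $Z$, with zero means and $\mathbb EXY=2\epsilon$. This law lies in $\mathcal F$, and $\operatorname{sign}(xy)$ has advantage $\epsilon$.

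If $G(Z_1),\dots,G(Z_n)$ are replaced by independent standard normals, the null samples become exactly i.i.d. samples from the alternative. Apply Fact 3 conditionally on the $Z_i$, and then Jensen's inequality. The total variation distance between the null mixture and the alternative is at most
$$\frac32\,n\Big(\mathbb E\langle\hat Z_1,\hat Z_2\rangle^{2\ell}\Big)^{1/2}=\frac32\,n\prod_{i=0}^{\ell-1}\Big(\frac{2i+1}{d+2i}\Big)^{1/2}\le\frac32\,n\binom{d+2\ell-1}{2\ell}^{-1/4}.$$
The last step holds because $(i+1)/(d+i)$ increases with $i$, and its product over $0\le i<2\ell$ is the reciprocal of the binomial coefficient.

A successful test forces this distance to be at least $\frac23-\frac13-\frac1{10}=\frac7{30}$. The theorem follows. ∎

## Appendix D: Tools from Probability and Learning Theory

**Fact 1 (Hermite expansion).** Let $\psi\in W^{1,2}$ have Hermite components $\psi^{(j)}$ of degree $j$. Then $\mathbb E\|\nabla\psi\|^2=\sum_jj\,\|\psi^{(j)}\|_2^2$. Consequently, truncation at degree $q$ has squared error at most $\mathbb E\|\nabla\psi\|^2/(q+1)$. For standard Gaussian vectors $Z,Z'$ with correlation $\cos\theta$,
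$$\mathbb E(\psi(Z)-\psi(Z'))^2=2\sum_j(1-\cos^j\theta)\|\psi^{(j)}\|_2^2\le\theta^2\,\mathbb E\|\nabla\psi\|^2 .$$

**Fact 2 ([19]).** On $m$ i.i.d. examples, an empirical risk minimizer over a class of VC dimension $V'$ has excess risk at most $C\sqrt{(V'+\log(1/\gamma))/m}$, with probability at least $1-\gamma$.

**Fact 3 ([20, Theorem 1.1]).** For every covariance matrix $\Sigma$,
$$d_{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,I)\big)\le\tfrac32\|\Sigma-I\|_F .$$
For singular $\Sigma$ the inequality is trivial, since then $\|\Sigma-I\|_F\ge1$.
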